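# On the number of coordinate changes needed to make a tangency variety a curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms of Guo and Phạm for the type of an isolated degenerate critical point of a real polynomial rely on a generic linear change of coordinates, after which the tangency variety is a curve outside the critical set. We determine how far this genericity can be removed. For fixed $n\ge3$, the shortest list of linear changes that contains a successful one for every such polynomial of degree at most $d$ in $n$ variables has length of order $d^{n-2}$. For $n\ge4$, a lower bound of this order holds already for positive definite forms, and in every neighborhood of the critical point. We also show that, for a single real polynomial, the changes that fail over the reals have codimension at least two, and at least four unless it is a polynomial in one quadratic form. Both codimensions are attained.

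## 1. Introduction

Let $f\in\mathbb R[X]=\mathbb R[X_1,\dots,X_n]$, where $n\ge3$. The *tangency variety* of $f$ at the origin $\mathbf 0$ is
$$\Gamma_{\mathbb R}(f)=\{x\in\mathbb R^n\mid \nabla f(x)=\lambda x\text{ for some }\lambda\in\mathbb R\}.$$
Such varieties were used in [3, 8] to study polynomials at infinity. When $f$ is a form, the nonzero points of $\Gamma_{\mathbb R}(f)$ are the real eigenvectors of the associated symmetric tensor [2].

Guo and Phạm [7] used the tangency variety to decide whether an isolated degenerate real critical point is a minimizer, a maximizer or a saddle point. Their method needs the variety to be a curve outside the critical set. Call an invertible matrix $A$ *successful* for $f$ if the noncritical part of the tangency variety of $f^A(X)=f(AX)$ has dimension at most one. By [7, Theorem 4.3 and Corollary 4.7], a generic $A$ is successful, over $\mathbb R$ and over $\mathbb C$. Both algorithms of [7] begin by securing such coordinates. The constrained case is treated in [6].

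The meaning of "generic" here depends on $f$. This leaves two questions.

1. Can the matrix be taken from a list fixed in advance, and how long must the list be?
2. For a given $f$, how large can the set of unsuccessful matrices be?

For the first question, the dimension count behind the correct test sequences of Heintz and Schnorr [10] gives a list of length $O(d^n)$ for degree $d$. We know of no earlier lower bound. For the second, [6, 7] place the unsuccessful matrices in a hypersurface. Generic coordinates for polar varieties are handled in the same way [14], with degree bounds in [4]. For quadratic forms, the second question is answered by the noncrossing rule of von Neumann and Wigner [12].

Let $h(n,d)$ be the least length of a list that contains a successful matrix for every $f$ of degree at most $d$ with an isolated degenerate real critical point at $\mathbf 0$. Our main result (Theorem 3.4) gives
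$$\frac1{20n}\cdot\frac{d^{\,n-2}}{(n-2)!}\;<\;h(n,d)\;\le\;12n\cdot\frac{d^{\,n-2}}{(n-2)!}\qquad\text{for } d\ge2n^2 .$$
In particular, no finite list serves all degrees. The upper bound is achieved by generic lists, and it holds for the complex tangency variety, which the algorithms use. If one asks only for dimension less than $k$, where $2\le k\le n-1$, the order becomes $d^{n-k}$.

One might hope to escape the lower bound by working near $\mathbf 0$. For $n\ge4$ this is impossible: if $d\ge6$, every list of length at most $(d/3)^{n-2}/(n-1)!$ fails, in every neighborhood of $\mathbf 0$, on some positive definite form of degree at most $d$ (Theorem 4.1). The escape does exist if $\mathbf 0$ is isolated among the *complex* critical points. Then $n^2+n+1$ fixed matrices suffice locally for all degrees (Proposition 4.3).

For the second question, we extend the von Neumann–Wigner bounds to the real tangency variety of any real polynomial (Proposition 5.1). We then prove a gap theorem: the unsuccessful matrices have codimension at least four unless $f$ is a polynomial in one quadratic form (Theorem 5.5).

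Section 2 collects notation and a basic lemma. Lists are studied in Section 3, and their local version in Section 4. Section 5 concerns a single polynomial, and Section 6 concludes.

## 2. Notation and preliminaries

Throughout, $n\ge3$, $N=n(n+1)/2$, and $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We write $\mathcal S$ for the real symmetric $n\times n$ matrices, $\mathcal S_{++}$ for the positive definite ones, and $\mathcal P$ for the invertible complex symmetric ones. The Hessian matrix of $f$ at $x$ is $H=H(x)$, and $D^3f$ is the third derivative.

For an invertible symmetric matrix $P$ over $\mathbb K$, put
$$\Gamma^*_{\mathbb K}(f,P)=\{x\in\mathbb K^n\setminus\{\mathbf 0\}\mid\nabla f(x)=\lambda Px\text{ for some }\lambda\ne0\}.$$
The multiplier $\lambda$ is locally one of the analytic functions $\partial_if/(Px)_i$. If $P=(AA^T)^{-1}$, then $A^{-1}\Gamma^*_{\mathbb K}(f,P)$ is the noncritical part of the tangency variety of $f^A$ [7, Lemmas 4.2 and 4.6]. The map $A\mapsto P$ is a submersion of $GL_n(\mathbb R)$ onto $\mathcal S_{++}$, so we work with $P$ from now on.

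We use the standard dimension theory of semi-algebraic sets [1], and generic smoothness for complex varieties. The empty set has infinite codimension. We also need the following two results.

**Theorem 2.1** (Chevalley [5, 13.1.3]). *Let $p:Y\to Y'$ be a morphism of complex algebraic sets. The points $y$ at which $p^{-1}(p(y))$ has local dimension at least $k$ form a Zariski closed subset of $Y$.*

**Theorem 2.2** (Hartshorne and Hirschowitz [9]). *Let $n\ge4$ and $m(e+1)\le\binom{e+n-1}{n-1}$. For all $(L_1,\dots,L_m)$ in a nonempty Zariski open set of $m$-tuples of two-dimensional subspaces of $\mathbb C^n$, arbitrary forms of degree $e$ on $L_1,\dots,L_m$ are the restrictions of a single form of degree $e$ on $\mathbb C^n$.*

A tangency variety of excess dimension has distinguished tangent directions.

**Lemma 2.3.** *Let $S\subset\Gamma^*_{\mathbb K}(f,P)$ be a $\mathbb K$-analytic submanifold of dimension $k\ge2$, and let*
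$$V_x=\{v\in T_xS\mid d\lambda(v)=0,\ v^TPx=0\}.$$
*Near each point of a dense open subset of $S$, the spaces $V_x$ form an analytic vector bundle of rank at least $k-1$. There, every $v\in V_x$ satisfies*
$$v^T\nabla f=0,\qquad Hv=\lambda Pv,\qquad D^3f(v,v,v)=0.\tag{2.1}$$

*Proof.* Let $q=x^TPx$. On $S$ we have $2\,df=\lambda\,dq$, and hence $d\lambda\wedge dq=0$. So $V_x$ has codimension at most one in $T_xS$. Its dimension is locally constant on a dense open set.

The first identity in (2.1) is clear. The second follows by differentiating $\nabla f=\lambda Px$ along $v$. For the third, extend $v$ to a local section of $V$, differentiate $(H-\lambda P)v=0$ along $v$, and multiply on the left by $v^T$. ∎

## 3. Universal lists of coordinate changes

**Definition 3.1.** Let $2\le k\le n-1$. A list $P_1,\dots,P_m\in\mathcal S_{++}$ is *$(d,k)$-universal* if, for every $f\in\mathbb R[X]$ of degree at most $d$ with an isolated degenerate real critical point at $\mathbf 0$, there is an $i$ with $\dim\Gamma^*_{\mathbb R}(f,P_i)<k$. The least length of such a list is $h_k(n,d)$. Thus $h=h_2$.

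### 3.1. Generic lists

Suppose that every generic list is defeated by some polynomial. If we move one matrix of the list, the polynomial must move with it. Its velocity then distinguishes one excess component from all the others, and too many components cannot be distinguished in degree $d$. Before counting dimensions we multiply by monomials, a device familiar from the method of shifted partial derivatives [11].

**Theorem 3.2.** *Let $2\le k\le n-1$ and $d\ge1$. Suppose that for some integer $e\ge0$,*
$$m\binom{e+k}{k}>n\binom{n+d-1+e}{n}.\tag{3.1}$$
*Then every $(P_1,\dots,P_m)$ in a nonempty Zariski open subset of $\mathcal P^m$ has the following property: for each $f\in\mathbb C[X]$ of degree at most $d$, there is an $i$ with $\dim\Gamma^*_{\mathbb C}(f,P_i)<k$.*

*Proof.* By Theorem 2.1, the set
$$Z=\{(f,P_1,\dots,P_m)\in\mathbb C[X]_{\le d}\times\mathcal P^m\mid\dim\Gamma^*_{\mathbb C}(f,P_i)\ge k\text{ for all }i\}$$
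is constructible. Suppose the conclusion fails. Then $Z$ has dense image in $\mathcal P^m$, and so does some smooth irreducible locally closed subvariety $Y\subset Z$.

*Step 1: choice of a point of $Y$.* For $y=(f,P_1,\dots,P_m)$ ranging over $Y$, define
$$\mathcal X_i=\{(y,x,\lambda)\mid x\ne\mathbf 0,\ \lambda\ne0,\ \nabla f(x)=\lambda P_ix\}.$$
All fibers of $\mathcal X_i\to Y$ have dimension at least $k$. Hence some irreducible component of $\mathcal X_i$ dominates $Y$ and has dimension at least $\dim Y+k$. By generic smoothness, this component has a smooth dense open subset $\mathcal X_i^\circ$ on which the projection to $Y$ is a submersion.

Fix a point $y$ that lies in the image of every $\mathcal X_i^\circ$ and at which $Y\to\mathcal P^m$ is a submersion. The fiber of $\mathcal X_i^\circ$ over $y$ is identified with a submanifold of $\Gamma^*_{\mathbb C}(f,P_i)$ of dimension at least $k$. By Lemma 2.3, a small connected open piece $S_i$ of it carries a nowhere zero holomorphic vector field $v_i$ with
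$$v_i^TP_ix=0,\qquad(H-\lambda P_i)v_i=0.\tag{3.2}$$

*Step 2: first variation.* Let $\eta=(\dot f,\dot P_1,\dots,\dot P_m)\in T_yY$. At each point of $S_j$, the vector $\eta$ lifts to a tangent vector $(\eta,\dot x,\dot\lambda)$ of $\mathcal X_j^\circ$. Therefore
$$\nabla\dot f(x)+(H-\lambda P_j)\dot x=\dot\lambda P_jx+\lambda\dot P_jx .$$
Multiply by $v_j^T$. By (3.2), the terms involving the lift disappear, and we get
$$v_j^T\nabla\dot f=\lambda\,v_j^T\dot P_jx\qquad\text{on }S_j.\tag{3.3}$$

Fix $i$. Since $v_i$ and $x$ are nonzero, there is a symmetric $\dot P_i$ with $v_i^T\dot P_ix\ne0$ at some point of $S_i$. Since $Y\to\mathcal P^m$ is a submersion at $y$, there is an $\eta$ with this component $\dot P_i$ and with $\dot P_j=0$ for $j\ne i$. Let $g_i$ be its component $\dot f$. Then $\deg g_i\le d$, and (3.3) gives
$$v_i^T\nabla g_i\not\equiv0\ \text{ on }S_i,\qquad v_j^T\nabla g_i\equiv0\ \text{ on }S_j\quad(j\ne i).\tag{3.4}$$

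*Step 3: counting.* For each $i$, choose $k$ coordinates whose differentials on $S_i$ are independent at some point. Let $R_i$ be the space of polynomials of degree at most $e$ in these coordinates. It has dimension $\binom{e+k}{k}$, and no nonzero element of it vanishes identically on $S_i$. Consider the linear map
$$R_1\oplus\dots\oplus R_m\to(\mathbb C[X]_{\le d-1+e})^n,\qquad(r_1,\dots,r_m)\mapsto\sum_ir_i\nabla g_i .$$
Suppose that the sum is zero. Restrict it to $S_j$ and multiply by $v_j^T$. By (3.4) we get $r_j\cdot v_j^T\nabla g_j\equiv0$. Since $S_j$ is connected, $r_j=0$. So the map is injective, which contradicts (3.1). ∎

The open set in Theorem 3.2 contains almost all real positive definite lists. It also contains lists of the form $P_i=(A_iA_i^T)^{-1}$ with integer matrices $A_i$, since these are Zariski dense. Real dimension is at most complex dimension, so every real positive definite list in this open set is $(d,k)$-universal.

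### 3.2. Arbitrary lists

**Theorem 3.3.** *Let $2\le k\le n-1$ and $s=n-k-1$. Let $e\ge0$ and $r\ge1$ be integers, and suppose that*
$$m\le rM,\qquad\text{where } M=\left\lceil\frac1{s+1}\binom{e+s}{s}\right\rceil .$$
*For any $P_1,\dots,P_m\in\mathcal S_{++}$, there is $f\in\mathbb R[X]$ of degree at most $e+2r+4$ such that*

(i) *$\mathbf 0$ is an isolated degenerate real critical point and a strict local minimizer of $f$;*

(ii) *each $\Gamma^*_{\mathbb R}(f,P_i)$ contains a $k$-dimensional ellipsoid.*

*Proof.* We first find points $a_1,\dots,a_M\in\mathbb R^s$ and polynomials $\delta_1,\dots,\delta_M$ on $\mathbb R^s$ of degree at most $e$ with
$$\delta_j(a_j)=1,\qquad\delta_j(a_l)=0,\quad\nabla\delta_j(a_l)=\mathbf 0\quad(l\ne j).$$
For $s=0$, take $\delta_1=1$. For $s\ge1$, fix $j$ and the points $a_l$ with $l\ne j$. They impose $(M-1)(s+1)<\binom{e+s}{s}$ linear conditions, so some nonzero polynomial satisfies them. Any $a_j$ outside its zero set is admissible. Hence the tuples for which some $\delta_j$ does not exist form a semi-algebraic set of measure zero. Choose a tuple outside this set, and translate it so that $a_1=\mathbf 0$.

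Regard the $\delta_j$ as polynomials in the last $s$ coordinates of $\mathbb R^n$. Let $\Lambda_j$ be the $(k+1)$-dimensional affine space on which these coordinates equal $a_j$. Split $\{1,\dots,m\}$ into sets $I_1,\dots,I_M$ of size at most $r$, and put $q_i=X^TP_iX$. Choose $c_i>0$ successively, so large that the sets
$$S_i=\Lambda_j\cap\{q_i=c_i\}\qquad(i\in I_j)$$
are pairwise disjoint $k$-dimensional ellipsoids. Define
$$g=\sum_{j=1}^M\delta_j\prod_{i\in I_j}(c_i-q_i),\qquad f=\|X\|_2^4\,g .$$

We have $g(\mathbf 0)>0$. So both $f$ and $x^T\nabla f=\|x\|_2^4(4g+x^T\nabla g)$ are positive in a punctured neighborhood of $\mathbf 0$. Also $H(\mathbf 0)=0$. This proves (i).

On $S_i$, with $i\in I_j$, we have $g=0$ and
$$\nabla f=-2\|x\|_2^4\prod_{l\in I_j\setminus\{i\}}(c_l-q_l)\cdot P_ix .$$
The scalar factor is nonzero because the ellipsoids are disjoint. This proves (ii). ∎

**Theorem 3.4.** *Let $2\le k\le n-1$ and $d\ge2n^2$. Then*
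$$\frac{d^{\,n-k}}{20n\,(n-k)!}\;<\;h_k(n,d)\;\le\;\frac{4\,k!\,n^{k+1}}{n!}\,d^{\,n-k}.$$
*For $k=2$, the right side is at most $12n\,d^{n-2}/(n-2)!$.*

*Proof.* For the upper bound, take $e=\lfloor d/n\rfloor$ in Theorem 3.2. Then $\binom{e+k}{k}\ge(d/n)^k/k!$, and
$$\binom{n+d-1+e}{n}\le\frac{d^n}{n!}\prod_{j=0}^{n-1}\Big(1+\frac1n+\frac jd\Big)\le\exp(5/4)\frac{d^n}{n!}<\frac72\cdot\frac{d^n}{n!}.$$
So (3.1) holds when $m\ge\frac72\xi$, where $\xi=k!\,n^{k+1}d^{n-k}/n!$. Since $\xi\ge2$, there is such an integer $m\le4\xi$. For $k=2$, use $8n^2/(n-1)\le12n$.

For the lower bound, take $r=\lfloor d/(2n)\rfloor$ and $e=d-2r-4$ in Theorem 3.3. Then $r\ge3d/(8n)$ and $e\ge(1-2/n)d$. Since $s\le n-2$, we have $(1-2/n)^s\ge\exp(-2)>2/15$. Hence
$$h_k(n,d)>rM\ge\frac{r\,e^s}{(s+1)!}\ge\frac{d^{\,s+1}}{20n\,(s+1)!}.\qquad∎$$

## 4. Lists near the critical point

The ellipsoids in Theorem 3.3 do not pass through $\mathbf 0$, so a local variant of the algorithms could discard them. The next construction rules this out when $n\ge4$. From now on, a *plane* is a two-dimensional linear subspace.

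**Theorem 4.1.** *Let $n\ge4$, let $a\ge1$ be an integer, and suppose that $m(2a+1)\le\binom{2a+n-1}{n-1}$. For any $P_1,\dots,P_m\in\mathcal S_{++}$, there are a positive definite form $f$ of degree $6a$ and planes $L_1,\dots,L_m\subset\mathbb R^n$ with*
$$L_i\setminus\{\mathbf 0\}\subset\Gamma^*_{\mathbb R}(f,P_i)\qquad(i=1,\dots,m).$$
*In particular, such a form of degree at most $d$ exists whenever $d\ge6$ and $m\le(d/3)^{n-2}/(n-1)!$.*

By Euler's identity, $\mathbf 0$ is the only real critical point of this form. It is a degenerate global minimizer.

*Proof.* Real planes are Zariski dense among complex ones, so Theorem 2.2 applies with $e=2a$ to some real planes $L_1,\dots,L_m$. Put $Q_i=(X^TP_iX)^a$. Taking real parts, we obtain real forms $G_i,U_i$ of degree $2a$ that vanish on $L_j$ for $j\ne i$ and satisfy
$$G_i=Q_i,\qquad U_i=\|X\|_2^{2a}\qquad\text{on }L_i .$$
Define forms of degrees $6a$ and $4a+2$ by
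$$F=\sum_iG_i^2(3Q_i-2G_i),\qquad R=\|X\|_2^2\Big(\|X\|_2^{2a}-\sum_iU_i\Big)^2+\sum_iU_i^2\operatorname{dist}(X,L_i)^2 .$$

The $j$-th summand of $F$ vanishes with its gradient on $L_i$ when $j\ne i$. The $i$-th summand equals $Q_i^3-(G_i-Q_i)^2(Q_i+2G_i)$. Therefore
$$F=Q_i^3,\qquad\nabla F=\nabla(Q_i^3)\qquad\text{on }L_i .$$

The form $R$ is nonnegative and vanishes on every $L_i$, so $\nabla R$ vanishes there too. Conversely, suppose that $R(x)=0$ and $x\ne\mathbf 0$. Then some $U_i(x)$ is nonzero, and hence $x\in L_i$.

Thus $F$ is positive at every zero of $R$ on the unit sphere. By compactness,
$$f=F+C\|X\|_2^{2a-2}R$$
is positive definite for a large constant $C$. On $L_i$ we have $\nabla f=6a(x^TP_ix)^{3a-1}P_ix$, as required.

For the last assertion, take $a=\lfloor d/6\rfloor$. Then
$$\frac1{2a+1}\binom{2a+n-1}{n-1}\ge\frac{(2a+2)^{n-2}}{(n-1)!}\ge\frac{(d/3)^{n-2}}{(n-1)!}.\qquad∎$$

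**Example 4.2.** In four variables, any three linear coordinate systems fail on a common positive definite sextic. Any $84$ of them fail on a common positive definite form of degree $60$.

The forms above have nonisolated complex critical points. This cannot be avoided.

**Proposition 4.3.** *Let $\mathbf 0$ be an isolated complex critical point of $f\in\mathbb R[X]$, and let $P\in\mathcal S_{++}$. If $P^{-1}H(\mathbf 0)$ has no repeated nonzero eigenvalue, then $\Gamma^*_{\mathbb R}(f,P)$ has dimension at most one near $\mathbf 0$. There is a list of $n^2+n+1$ matrices that contains such a $P$ for every such $f$, of any degree.*

*Proof.* Suppose that the dimension is at least two in every neighborhood of $\mathbf 0$. Then the complex germ $\{\nabla f(x)\wedge Px=0\}$ at $\mathbf 0$ has an irreducible component $S$ of dimension at least two on which $q=x^TPx$ is not identically zero.

The multiplier $\lambda$ is holomorphic on $S\setminus\{\mathbf 0\}$, so it extends holomorphically to the normalization $\widetilde S$. Let $\lambda_0$ be its value at the base point. As in Lemma 2.3, $d\lambda\wedge dq=0$.

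Let $C$ be a branch of $\{q=0\}$ in $\widetilde S$. It has positive dimension. At a general point of $C$, the space $\widetilde S$ is smooth and $q$ is a power of a local coordinate $w$. There $d\lambda\wedge dw=0$. So $\lambda$ is constant on $C$, with value $\lambda_0$. If $\lambda_0=0$, the image of $C$ consists of critical points, which is excluded.

Now divide $\nabla f(x)=\lambda Px$ by $\|x\|_2$ and let $x\to\mathbf 0$ in $S$. The tangent cone of $S$, which has dimension at least two, lies in $\ker(H(\mathbf 0)-\lambda_0P)$. So $\lambda_0$ is a repeated nonzero eigenvalue, contrary to the hypothesis.

Finally, take a real positive definite list from Theorem 3.2 with $d=k=2$ and $e=0$, and apply that theorem to the quadratic part $f_2$ of $f$. The matrix $P_i^{-1}H(\mathbf 0)$ is diagonalizable, so a repeated nonzero eigenvalue forces $\dim\Gamma^*_{\mathbb C}(f_2,P_i)\ge2$. This cannot hold for all $i$. ∎

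## 5. Unsuccessful coordinate changes for one polynomial

In this section $f\in\mathbb R[X]$ is arbitrary. For $2\le k\le n$, consider the semi-algebraic cone
$$E_k(f)=\{P\in\mathcal S_{++}\mid\dim\Gamma^*_{\mathbb R}(f,P)\ge k\}.$$

### 5.1. The noncrossing rule

It is convenient to absorb the multiplier into the matrix. Let $Z_k$ be the semi-algebraic set of pairs $(x,B)$ such that $B\in\mathcal S$ is definite, $x\ne\mathbf 0$, $Bx=\nabla f(x)$, and $\Gamma^*_{\mathbb R}(f,B)$ has local dimension at least $k$ at $x$. The map $(x,P)\mapsto(x,\lambda P)$ is injective on pairs with $\operatorname{tr}P=1$. Hence, when $E_k(f)$ is nonempty,
$$\dim Z_k\ge\dim E_k(f)-1+k.\tag{5.1}$$

Put $\Omega=\{x\mid x^T\nabla f(x)\ne0\}$ and $T_x=\nabla f(x)^\perp$. If $(x,B)\in Z_k$, then $x\in\Omega$. Apply Lemma 2.3 at points tending to $x$, and use the compactness of the Grassmannian. We obtain a $(k-1)$-dimensional space of vectors $v$ with
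$$v\in T_x,\qquad Hv=Bv,\qquad D^3f(v,v,v)=0.\tag{5.2}$$

**Proposition 5.1.** *The set $E_k(f)$ has codimension at least $k(k+1)/2-1$ in $\mathcal S_{++}$.*

*Proof.* For $x\in\Omega$ we have $\mathbb R^n=\mathbb Rx\oplus T_x$. So $B\mapsto(H-B)|_{T_x}$ is an affine bijection from $\{B\in\mathcal S\mid Bx=\nabla f(x)\}$ onto the space of quadratic forms on $T_x$, which has dimension $N-n$.

For $(x,B)\in Z_k$, this form has corank at least $k-1$, by (5.2). Such forms have codimension $k(k-1)/2$. Thus $\dim Z_k\le N-k(k-1)/2$, and (5.1) gives the result. ∎

**Example 5.2.** For $f=\|X\|_2^4$, the set $E_k(f)$ consists of the matrices with an eigenvalue of multiplicity at least $k$. Its codimension is $k(k+1)/2-1$ [12]. So Proposition 5.1 is sharp for every $k$, even at an isolated degenerate real critical point.

### 5.2. The gap between two and four

Call a plane $L$ *round* if $f|_L$ is a polynomial in a definite quadratic form on $L$. This holds as soon as $\nabla(f|_L)(x)$ is parallel to $Bx$ on a Zariski dense subset of $L$, for a fixed definite form $B$ on $L$. Indeed, $f|_L$ is then invariant under the rotations that preserve $B$. Recall that the Grassmannian $\mathbb G$ of planes in $\mathbb R^n$ has dimension $2n-4$.

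**Lemma 5.3.** *If some semi-algebraic subset of $\mathbb G$ of dimension at least $2n-5$ consists of round planes, then $f$ is a polynomial in one quadratic form.*

*Proof.* We may assume that $f$ is nonconstant. Let $f_j$ run over its nonzero homogeneous components of degree $j\ge1$, and let $g$ be the square-free part of their product. Let $\mathcal B\subset\mathbb G$ be the set of planes $L$ for which there is a nonreal point $[z]\in\mathbb P(L_{\mathbb C})$ with $g(z)=0$ and $dg_z|_{L_{\mathbb C}}=0$. We claim that $\dim\mathcal B\le2n-6$.

The point $[z]$ determines $L=\operatorname{span}(\operatorname{Re}z,\operatorname{Im}z)$. The singular points of the projective hypersurface $g=0$ form a set of real dimension at most $2n-6$, so we need only consider smooth points $[z]$.

Evaluation at $z$ identifies $T_L\mathbb G=\operatorname{Hom}(L,\mathbb R^n/L)$ with $\mathbb C^n/L_{\mathbb C}$. The differential of $z\mapsto L$ then sends $\dot z$ to its class. Along the hypersurface, this class lies in $\ker dg_z/L_{\mathbb C}$, which has real dimension $2n-6$. So the map has rank at most $2n-6$ on each stratum of the set of points under consideration. This proves the claim.

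Choose a round plane $L\notin\mathcal B$, with definite form $q$. Then $g|_L\ne0$, so every $f_j|_L$ is a nonzero multiple of a power of $q$. As $q$ is irreducible over $\mathbb R$, we get $g|_L=c\,q^r$ with $c\ne0$. Since $L\notin\mathcal B$, we have $r=1$.

Thus $g$ is a quadratic form. It is irreducible over $\mathbb R$ because its restriction to $L$ is. Hence every $f_j$ is a constant multiple of a power of $g$. ∎

The next lemma is a planar form of the classical characterization of quadrics by the vanishing of their cubic form; see [13].

**Lemma 5.4.** *Let $L$ be a plane. Suppose that for all $x$ in a nonempty open subset of $L\cap\Omega$ and all nonzero $v\in L\cap T_x$,*
$$x^THv=0,\qquad D^3f(v,v,v)=0,\qquad(x^T\nabla f)(v^THv)>0.\tag{5.3}$$
*Then $L$ is round.*

*Proof.* We work with $f|_L$ and its derivatives, and take $v$ to be a smooth nonzero field tangent to the level curves. Define an endomorphism $B(x)$ of $L$ by $Bx=\nabla f$ and $Bv=Hv$. By (5.3), it is symmetric and definite.

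Differentiating the two defining equations along $v$ gives
$$(\partial_vB)x=0,\qquad v^T(\partial_vB)v=D^3f(v,v,v)=0 .$$
Since $\partial_vB$ is symmetric, it is zero. So locally $B=\beta(f)$ for a matrix function $\beta$ of one variable.

Differentiating $\nabla f=\beta(f)x$ gives $H=\beta+(\beta'x)(\beta x)^T$. As $H$ is symmetric, $\beta'x$ is parallel to $\beta x$. An arc of a level curve in $\Omega$ meets infinitely many lines through $\mathbf 0$, so $\beta^{-1}\beta'$ is a scalar matrix. Hence all values of $\beta$ are proportional, and $L$ is round. ∎

**Theorem 5.5.** *If $f\in\mathbb R[X]$ is not a polynomial in one quadratic form, then $E_2(f)$ has codimension at least four in $\mathcal S_{++}$.*

*Proof.* Suppose that the codimension is at most three. By (5.1), $\dim Z_2\ge N-2$. Let $\widetilde Z$ be the set of triples $(x,[v],B)$ such that $(x,B)\in Z_2$ and $v\ne\mathbf 0$ satisfies (5.2). It maps onto $Z_2$, so $\dim\widetilde Z\ge N-2$.

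Project $\widetilde Z$ to the $(2n-2)$-dimensional manifold
$$D=\{(x,[v])\mid x\in\Omega,\ [v]\in\mathbb P(T_x)\}.$$
The fiber over $(x,[v])$ lies in the affine space
$$\mathcal A_{x,v}=\{B\in\mathcal S\mid Bx=\nabla f(x),\ Bv=Hv\},$$
which, when nonempty, has dimension $(n-1)(n-2)/2=N-2n+1$. These two dimensions add up to $N-1$, so one of the two cases below occurs.

We shall use the map $\pi:D\to\mathbb G$ given by $\pi(x,[v])=\operatorname{span}(x,v)$. Its fibers have dimension at most two, since the plane and $x$ determine $[v]$.

*Case 1: the image of $\widetilde Z$ contains a nonempty open set $O\subset D$.* At a point of $O$ we have $x^THv=x^TBv=v^T\nabla f=0$. Also, $x^T\nabla f=x^TBx$ and $v^THv=v^TBv$ are nonzero and have the same sign. So (5.3) holds on $O$. By Lemma 5.4, all planes in $\pi(O)$ are round, and they form a set of dimension $2n-4$.

*Case 2: over some semi-algebraic set $W\subset D$ of dimension at least $2n-3$, each fiber has nonempty interior in $\mathcal A_{x,v}$.* Fix $(x,[v])\in W$ and an interior point $B$ of its fiber. Let $L=\operatorname{span}(x,v)$, and let $\Pi$ be the orthogonal projection onto $L^\perp$. Then $(x,B+\tau\Pi)\in Z_2$ for all small real $\tau$.

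We now send $\tau$ to infinity. Let
$$Y=\{(\varepsilon,\ell,w,\lambda)\in\mathbb C\times L_{\mathbb C}\times L^\perp_{\mathbb C}\times\mathbb C^*\mid\nabla f(\ell+\varepsilon w)=\lambda\,(B(\ell+\varepsilon w)+w)\},$$
and let $Y_\varepsilon$ be its fiber over $\varepsilon$. Every $Y_\varepsilon$ contains the point $(x,\mathbf 0,1)$. For $\varepsilon\ne0$, the substitution $y=\ell+\varepsilon w$ turns the equation into
$$\nabla f(y)=\lambda(B+\varepsilon^{-1}\Pi)y .$$
Thus $Y_\varepsilon$ has local dimension at least two at $(x,\mathbf 0,1)$ for all large real $\varepsilon$. By Theorem 2.1, the same holds for every $\varepsilon\in\mathbb C$, and in particular for $\varepsilon=0$.

On $Y_0$, the component of the equation along $L$ reads $\nabla(f|_L)(\ell)=\lambda B|_L\,\ell$. For $\ell\ne\mathbf 0$ this determines $\lambda$, and the other component then determines $w$. So the points $\ell$ that occur are Zariski dense in $L_{\mathbb C}$, and $L$ is round. Hence $\pi(W)$ is a set of round planes of dimension at least $2n-5$.

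In both cases, Lemma 5.3 contradicts the hypothesis on $f$. ∎

**Example 5.6.** Let $f=X_1^2+\dots+X_{n-1}^2+X_n^4$. Its only critical point is a degenerate minimizer. It is not a polynomial in a quadratic form, because its quartic part is not a multiple of the square of its quadratic part.

On the hyperplane $x_n=0$ we have $\nabla f=2x$. So $E_2(f)$ contains every $P\in\mathcal S_{++}$ that has a two-dimensional eigenspace $L$ in this hyperplane and otherwise simple eigenvalues. Counting the choices of $L$, of the double eigenvalue and of $P|_{L^\perp}$ gives
$$2(n-3)+1+\tfrac12(n-1)(n-2)=N-4$$
parameters. Hence the codimension of $E_2(f)$ is exactly four, for every $n\ge3$.

## 6. Conclusions

For fixed $n\ge3$, the generic matrix in the method of [7] can be replaced by a fixed list of order $d^{n-2}$ matrices, and by no list of smaller order. The lower bound applies to any deterministic procedure that knows $n$ and $d$ and learns only whether each trial succeeded. It does not restrict procedures that choose at random or read the coefficients of $f$. The upper bound is for generic lists, and we do not exhibit a specific one.

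For $n\ge4$, the order remains $d^{n-2}$ if success is required only near the critical point. For $n=3$, we do not know whether this local problem admits a finite list independent of the degree.
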